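\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}

\title{Interactive Learning from Random Counter-examples\\ with a Fixed List of Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of learning from random counter-examples (LRC), any class of $n$ hypotheses can be learned with $\OO(\log n)$ proper equivalence queries. The known algorithms rescore the surviving hypotheses after every counter-example. We ask whether the hypotheses can instead be ranked once, in advance, so that the learner always proposes the first consistent entry of a fixed list.

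They can, and the price is essentially a squaring of the learning time. For every class, binary or not, and every distribution on examples, a short randomized procedure builds a list that learns each target from $\OO(\log^2 n\log\log n)$ counter-examples in expectation. For some classes, every list needs $\Omega(\log^2 n/\log\log n)$ counter-examples, even if the list is random. For binary classes of Littlestone dimension $d$, the dependence on $n$ can be removed: $\OO(d^6\log^2 (2d))$ counter-examples suffice, and $\Omega(d^2)$ are sometimes needed. Unlike the earlier logarithmic bounds, our upper bounds do not follow from the symmetry of the teacher. A symmetric teacher can force every list to take $\sqrt n-1$ counter-examples.
\end{abstract}

\section{Introduction}

One of the simplest ways to learn from feedback is to prepare a list of candidates and work down it, skipping each candidate that has already been refuted. Such a learner does all of its planning before the interaction starts. While it is in use, it keeps only its place in the list and the feedback received so far.

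We study this learner in the LRC model of \citet{AD17}. A teacher answers each wrong hypothesis with a random example on which the hypothesis errs. \citet{Bha21} analyzed three algorithms for a class $H$ of $n$ hypotheses over a set $X$ of examples. His Majority and Randomized algorithms learn exactly from $\OO(\log n)$ counter-examples, but they recompute a score or a posterior for all surviving hypotheses in each round. He points to this cost, $\OO(n|X|)$ per round, as the main thing left to improve. His Arbitrary algorithm proposes any consistent hypothesis, and in his simulations it uses an ordering fixed beforehand. It is cheap, but its guarantee is only approximate, and exact learning can take it $n-1$ rounds.

This suggests a question. If the ordering is \emph{chosen well}, can the cheap algorithm compete with the expensive ones? The obvious choices fail. Freezing the first-round majority scores, or shuffling the class at random, can give learning time $\Omega(n)$ (Section~\ref{sec:examples}). Nevertheless, a good ordering always exists. Our results are the following.

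\begin{itemize}
\item \textbf{A target that is easy for everyone:} Every class contains a concept that \emph{every} consistent learner identifies exactly from $\OO(\log^2 n\log\log n)$ expected counter-examples. Such a concept can be found by maximizing a random Gaussian score.

\item \textbf{List learning algorithm:} Removing such concepts one at a time gives a list whose $i$-th entry is learned from $\OO(\log^2 i\log\log i)$ expected counter-examples. Learning takes a single pass through the list. The number of table look-ups has no dependence on $|X|$.

\item \textbf{Bounds in the Littlestone dimension:} For binary classes of Littlestone dimension $d$, the same list needs $\OO(d\log n(\log\log n)^2)$ counter-examples. A second construction needs $\OO(d^6\log^2(2d))$, however large $n$ is.

\item \textbf{Lower bound for all lists:} There are binary classes on which every list needs $\Omega(\log^2 n/\log\log n)$ counter-examples on average over a known distribution of targets. The worst-case learning time of the best list is therefore $(\log n)^{2+o(1)}$. The construction also gives a lower bound of $\Omega(d^2)$.
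\end{itemize}

\section{Related Work}

Equivalence queries were introduced by \citet{Ang88}. \citet{AD17} showed that random counter-examples reduce the number of proper queries from $n-1$ to $\log_2 n$. \citet{Bha21} gave simpler algorithms, allowed non-binary values, and proved that any consistent learner reaches error $\epsilon$ with confidence $1-\delta$ in $\OO(\frac1\epsilon\log\frac n\delta)$ rounds. \citet{CFR23} proved a bound of $2d$ for binary classes. \citet{BLMMN26} obtained $\OO(d)$ for every \emph{symmetric} teacher, meaning one whose choice of counter-example is unchanged when hypothesis and target are exchanged. All of these exact learners recompute their preferences as the set of consistent hypotheses shrinks. For exact LRC learning with a fixed list, we know of no earlier general bound better than the trivial $n-1$.

Working down a list is the identification by enumeration of \citet{Gol67}. It is well understood when a helpful teacher \emph{chooses} the examples. That setting is preference-based teaching \citep{GRSZ17}, which for finite classes coincides with recursive teaching \citep{ZLHZ11} and needs at most $\log_2 n$ examples \citep{DFSZ14}. We take from recursive teaching the idea of building the list backwards by repeatedly removing an easy concept. Best-case counter-examples to equivalence queries were studied by \citet{KCS21}. A small teaching set is not enough in our setting, since a random teacher may almost never return its members.

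Several of our tools are borrowed. The column weights in Section~\ref{sec:arb} are Bhatia's. We combine them with a logarithmic potential of the kind used in online covering, for example by \citet{GKL21}. The bound on a conditional Gaussian mean in Lemma~\ref{lem:gauss} is the standard Gaussian form of the level-1 inequality \citep{Tal96}. Section~\ref{sec:ldim} uses the experts of \citet{BPS09} and sequential double sampling \citep{RST15,ABDMNY21}. It also uses the idea of turning a bound on midpoint trees into a strictly convex potential. That idea comes from Banach space theory \citep{Pis75} and was applied to online learning by \citet{SST11}.

\section{Learning Models}

A concept class $H$ is a set of $n$ distinct functions from a finite set $X$ to the non-negative integers. We view it as a matrix and call the elements of $X$ \emph{columns}. A distribution $\PP$ gives positive probability to each column. We allow repeated columns, since merging them and adding their probabilities changes nothing.

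The teacher holds a target $g\in H$. In each round the learner proposes some $h\in H$. If $h=g$, learning ends. Otherwise the learner receives a column $x$, drawn from $\PP$ conditioned on $h(x)\ne g(x)$, together with its label $g(x)$. The \emph{learning time} $\tau$ is the number of counter-examples received.

A hypothesis is \emph{consistent} if it agrees with all labels received so far. A \emph{consistent learner} proposes only consistent hypotheses. It may choose among them by any rule, even an adversarial one that knows the target. This is Bhatia's Arbitrary algorithm, run until exact identification.

A \emph{list} is a linear order on $H$. It may depend on $H$ and $\PP$, but not on the target. The \emph{list learner} proposes the first consistent hypothesis in every round. We write $f\prec g$ if $f$ comes before $g$ in the list.

\section{Algorithmic Results}

Section~\ref{sec:prelim} defines the spread of a target. Section~\ref{sec:arb} shows that a target of small spread is learned quickly by every consistent learner. Section~\ref{sec:list} finds such a target in every class and builds the list. Section~\ref{sec:ldim} gives the bounds in terms of the Littlestone dimension, and Section~\ref{sec:lower} proves the lower bound.

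\subsection{Preliminaries}\label{sec:prelim}

\begin{definition}
For $h\ne g$, let $D(h,g)=\{x: h(x)\ne g(x)\}$, and let $\PP_{h,g}$ be $\PP$ conditioned on $D(h,g)$. For a function $W$ on $X$ and a set $D\subseteq X$, write $W(D)=\sum_{x\in D}W(x)$.
\end{definition}

\begin{definition}\label{def:spread}
Let $n\ge2$. The \emph{spread} $\kappa(g,H)$ is the least $\kappa$ for which some probability distribution $R$ on $X$ satisfies
\[
\sum_{x\in X}\sqrt{R(x)\,\PP_{h,g}(x)}\ \ge\ \frac1{\sqrt\kappa}\qquad\text{for all } h\in H\setminus\{g\}.
\]
\end{definition}

The spread is at least $1$ by Cauchy--Schwarz. It is small when a single distribution overlaps all the distributions from which counter-examples for $g$ might be drawn. With $R=\PP$ the sum equals $\sqrt{\PP(D(h,g))}$, so the spread plays the role of $1/\epsilon$ in Bhatia's approximate bound. Our gain comes from choosing $R$ to suit the target.

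\subsection{Exact Learning by an Arbitrary Consistent Learner}\label{sec:arb}

Fix a target $g$ and a consistent learner. Let $\kappa\ge\kappa(g,H)$ and put $K=4\kappa\ln(4\kappa)$.

\begin{definition}
For $t\le\tau$, let $h_t$ be the proposal in round $t$, and put $D_t=D(h_t,g)$ and $p_t=\PP_{h_t,g}$. The \emph{weight} of column $x$ after $t$ rounds is $W_t(x)=\sum_{s\le t}p_s(x)$. For any $t\ge0$, let
\[
\Theta_t=\max_{1\le s\le\min(t,\tau)}W_{s-1}(D_s),
\]
where an empty maximum is $0$.
\end{definition}

The analysis has two steps. Lemma~\ref{lem:potential} shows that a long run must contain a proposal that errs on a set of large weight. Lemma~\ref{lem:tail} shows that such a hypothesis is unlikely to stay consistent long enough to be proposed.

\begin{lemma}\label{lem:potential}
In every run, $t\le K(1+\Theta_t)$ for all $t\le\tau$.
\end{lemma}

\begin{proof}
Take $R$ from Definition~\ref{def:spread}. Put $\lambda=1+\Theta_t$ and $V_s=\lambda R+W_s$. For $1\le s\le t$ we have $V_s(D_s)\le\lambda+\Theta_t+1=2\lambda$. All sums below run over the support of $R$. By Cauchy--Schwarz,
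\[
\frac1\kappa\le\Bigl(\sum_{x\in D_s}\sqrt{R(x)p_s(x)}\Bigr)^2
\le V_s(D_s)\sum_x R(x)\frac{p_s(x)}{V_s(x)}
\le 2\lambda\sum_x R(x)\ln\frac{V_s(x)}{V_{s-1}(x)}.
\]
The last step uses $p_s/V_s=1-V_{s-1}/V_s\le\ln(V_s/V_{s-1})$. Summing over $s$ and applying Jensen's inequality gives
\[
\frac{t}{2\lambda\kappa}\le\sum_xR(x)\ln\frac{V_t(x)}{\lambda R(x)}\le\ln\Bigl(1+\frac t\lambda\Bigr).
\]
So $y=t/\lambda$ satisfies $y\le2\kappa\ln(1+y)$. Since $\ln(1+y)\le\ln(4\kappa)+\frac{1+y}{4\kappa}-1$, we get $y/2\le2\kappa\ln(4\kappa)+\frac12-2\kappa$. Hence $y\le K$.
\end{proof}

The next estimate is essentially Bhatia's. We include a proof that allows the weights to depend on earlier counter-examples.

\begin{lemma}\label{lem:tail}
For every $\theta>0$, $\Pr[\Theta_\tau\ge\theta]\le ne^{-\theta}$.
\end{lemma}

\begin{proof}
Fix $h\ne g$. Let $M_t=\exp(W_t(D(h,g)))$ if $h$ is consistent after $t$ counter-examples, and let $M_t=0$ otherwise. Keep $M_t$ constant after time $\tau$. Given the past and the proposal $h_t$, the counter-example falls in $D(h,g)$ with probability $p=p_t(D(h,g))$. Since $(1-p)e^p\le1$, the sequence $M_t$ is a non-negative supermartingale with $M_0=1$. It therefore reaches $e^\theta$ with probability at most $e^{-\theta}$. Every proposal is consistent when it is made, so $\Theta_\tau\ge\theta$ implies that one of these $n-1$ supermartingales reaches $e^\theta$.
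\end{proof}

\begin{theorem}\label{thm:arb}
Every consistent learner with target $g$ has $\EE[\tau]\le K(2+\ln n)$. With probability at least $1-\delta$, it has $\tau\le K(1+\ln\frac n\delta)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:potential} with $t=\tau$. Lemma~\ref{lem:tail} gives the second claim directly. Integrating its tail bound gives $\EE[\Theta_\tau]\le1+\ln n$, and the first claim follows.
\end{proof}

\subsection{List Learning Algorithm}\label{sec:list}

\begin{definition}
Let $G=(G_{x,y})$ be independent standard Gaussians, one for each column $x$ and each value $y$ that occurs in $H$. The \emph{score} of $h$ is $\sum_x\sqrt{\PP(x)}\,G_{x,h(x)}$. The \emph{winner} of $H$ is the hypothesis with the highest score, which is almost surely unique. Let $\gamma(g,H)$ be the probability that $g$ is the winner.
\end{definition}

\begin{algorithm}[h]
\caption{List Learning Algorithm}\label{alg:list}
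\textbf{Once, before any target is chosen:}\\
$H_n=H$.\\
\For{$i=n,n-1,\dots,1$}{
Draw a fresh $G$ and let $g_i$ be the winner of $H_i$.\\
$H_{i-1}=H_i\setminus\{g_i\}$.}
\textbf{To learn a target:}\\
\For{$i=1,2,\dots,n$}{
\If{$g_i$ agrees with all stored counter-examples}{
Propose $g_i$. Stop if it is accepted, and otherwise store the counter-example.}}
\end{algorithm}

Lemma~\ref{lem:gauss} shows that a target of large spread is exponentially unlikely to win. The winning probabilities sum to $1$, so the winner typically has spread $\OO(\log n)$. Theorem~\ref{thm:main} applies this fact to each prefix of the list.

\begin{lemma}\label{lem:gauss}
If $n\ge2$ and $\gamma=\gamma(g,H)>0$, then $\kappa(g,H)\le\pi\ln(1/\gamma)$.
\end{lemma}

\begin{proof}
For $h\ne g$, define a unit vector $u_h$ as follows. For each $x\in D(h,g)$, it has entry $\sqrt{\PP_{h,g}(x)/2}$ at $(x,g(x))$ and entry $-\sqrt{\PP_{h,g}(x)/2}$ at $(x,h(x))$. Its other entries are zero. The score of $g$ minus the score of $h$ is a positive multiple of $\langle G,u_h\rangle$. So $g$ wins exactly on the event
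\[
A=\{\langle G,u_f\rangle>0\text{ for all }f\ne g\}.
\]
Every $u_f$ is non-negative at the coordinates $(x,g(x))$ and non-positive elsewhere. Hence
\begin{equation}\label{eq:acute}
\langle u_f,u_h\rangle\ge0\qquad\text{for all } f,h\ne g.
\end{equation}

Let $a=\EE[G\mid A]$. We first bound its length. By Jensen's inequality,
\[
e^{\|a\|_2^2}\le\EE\bigl[e^{\langle a,G\rangle}\mid A\bigr]\le\frac1\gamma\,\EE\bigl[e^{\langle a,G\rangle}\bigr]=\frac1\gamma\,e^{\|a\|_2^2/2}.
\]
Thus $\|a\|_2^2\le2\ln(1/\gamma)$.

Next fix $h\ne g$ and write $G=\xi u_h+G'$, where $\xi=\langle G,u_h\rangle$ is a standard Gaussian independent of $G'$. Condition on $G'$. By \eqref{eq:acute}, each constraint defining $A$ is either a lower bound on $\xi$ or does not involve $\xi$. The constraint for $f=h$ is $\xi>0$. So $A$ is either empty or of the form $\{\xi>c\}$ with $c\ge0$. Since $\EE[\xi\mid\xi>c]\ge\EE[\xi\mid\xi>0]=\sqrt{2/\pi}$, we obtain $\langle a,u_h\rangle\ge\sqrt{2/\pi}$.

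In particular $a\ne0$, and $R(x)=\sum_y a_{x,y}^2/\|a\|_2^2$ is a probability distribution. Applying Cauchy--Schwarz within each column gives
\[
\sum_x\sqrt{R(x)\PP_{h,g}(x)}\ \ge\ \frac{\langle a,u_h\rangle}{\|a\|_2}\ \ge\ \frac1{\sqrt{\pi\ln(1/\gamma)}}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every $H$ and $\PP$, the following hold.
\begin{enumerate}
\item[(a)] Some $g\in H$ is learned by every consistent learner from $\OO(\log^2n\log\log n)$ expected counter-examples.
\item[(b)] With probability at least $1-\delta$, the list built by Algorithm~\ref{alg:list} has the following property. For every $i\ge2$, the target $g_i$ has expected learning time at most
\[
4\kappa_i\ln(4\kappa_i)\,(2+\ln i),\qquad\text{where }\kappa_i=\pi\ln(i^3/\delta).
\]
For constant $\delta$ this is $\OO(\log^2i\log\log i)$.
\item[(c)] Building the list takes $\OO(n^2|X|)$ arithmetic operations and Gaussian draws. Learning $g_i$ then takes $\OO(i\tau)$ look-ups in the matrix.
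\end{enumerate}
\end{theorem}

\begin{proof}
(a) Some $g$ has $\gamma(g,H)\ge1/n$. Apply Lemma~\ref{lem:gauss} and Theorem~\ref{thm:arb}.

(b) Given $H_i$, the members with $\gamma(\cdot,H_i)<\delta/i^3$ have total winning probability at most $\delta/i^2$. Since $\sum_{i\ge2}i^{-2}<1$, with probability at least $1-\delta$ we have $\kappa(g_i,H_i)\le\kappa_i$ for all $i\ge2$. When the target is $g_i$, the list learner proposes only members of $H_i=\{g_1,\dots,g_i\}$. It is thus a consistent learner for the class $H_i$, and Theorem~\ref{thm:arb} applies to that class.

(c) Each of the $n$ building steps computes at most $n$ scores, and only the Gaussians appearing in those scores need to be drawn. During learning, each of $g_1,\dots,g_i$ is compared with at most $\tau$ counter-examples.
\end{proof}

\subsection{Upper Bounds in the Littlestone Dimension}\label{sec:ldim}

In this section $H$ is binary, $n\ge2$, and the Littlestone dimension of $H$ is at most $d$. The Littlestone dimension is the optimal mistake bound for deterministic online prediction \citep{Lit88}. It is at most $\log_2n$ and does not increase on passing to a subclass. We use it through the following fact.

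\begin{fact}[\citealp{BPS09}]\label{fact:experts}
For each set $I$ of positive integers there is a deterministic expert that labels a sequence of columns online. Its $t$-th label depends only on the first $t$ columns and on $I\cap\{1,\dots,t\}$. For every $h\in H$ and every sequence of $L$ columns, there is $I\subseteq\{1,\dots,L\}$ with $|I|\le d$ whose expert labels the sequence as $h$ does.
\end{fact}

The expert runs an optimal online predictor, reverses its prediction at the times in $I$, and treats its own labels as correct.

We replace each of the two factors of $\log n$ in Theorem~\ref{thm:main}. Lemma~\ref{lem:ghost} takes the place of Theorem~\ref{thm:arb}. Lemmas~\ref{lem:tree} and~\ref{lem:ldimspread} take the place of the Gaussian argument.

\begin{lemma}\label{lem:ghost}
In the setting of Section~\ref{sec:arb}, $\EE[\tau]=\OO(Kd\log(Kd))$.
\end{lemma}

\begin{proof}
Fix an integer $T\ge1$ and a real $\theta\ge8$. In each round $t\le\min(T,\tau)$, let the teacher draw two independent columns from $p_t$. A fair coin decides which one is the counter-example. The other, the \emph{ghost}, is not shown to the learner.

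Suppose $\Theta_T\ge\theta$, and take the first $s$ with $W_{s-1}(D_s)\ge\theta$. No counter-example before round $s$ lies in $D_s$. Given the run, the number of ghosts before round $s$ that lie in $D_s$ is a sum of independent indicators with mean at least $\theta$. By Chebyshev's inequality, it is at least $\theta/2$ with probability at least $1/2$.

Now show both columns to an expert before each coin is tossed. Call a column \emph{flagged} if the expert's label differs from that of $g$. In a round with a flagged column, the counter-example is flagged with probability at least $1/2$. So with probability at most $2^{-\theta/2}$, there are $\theta/2$ or more flagged ghosts before any flagged counter-example. By Fact~\ref{fact:experts}, one of a fixed set of at most $(2T+1)^d$ experts labels the columns as $h_s$ does. Therefore
\[
\Pr[\Theta_T\ge\theta]\le2(2T+1)^d\,2^{-\theta/2}.
\]
By Lemma~\ref{lem:potential}, $\tau\ge T$ implies $\Theta_T\ge T/K-1$. It follows that $\Pr[\tau\ge T]\le2^{-T/(4K)}$ once $T$ exceeds a suitable constant times $Kd\ln(Kd)$. Summing over $T$ proves the lemma.
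\end{proof}

\begin{definition}
Put $\varepsilon=1/50$. A \emph{midpoint tree} is a finite binary tree whose nodes are labeled by points of the convex hull of $H$ in $[0,1]^X$. Each internal node is the midpoint of its two children, and the children differ by at least $\varepsilon$ in some column. The \emph{mean depth} of the tree is the expected length of a walk from the root to a leaf that chooses each child by a fair coin.
\end{definition}

\begin{lemma}\label{lem:tree}
Every midpoint tree has mean depth at most $2^{19}d$.
\end{lemma}

\begin{proof}
At each internal node, fix a column in which the children differ by at least $\varepsilon$. Let the walk have length $L$ and meet the columns $x_1,\dots,x_L$. Put $\sigma_t=1$ if step $t$ goes to the child with the larger value at $x_t$, and $\sigma_t=-1$ otherwise. At the leaf, draw $h\in H$ from a distribution whose mean is the label of the leaf. Given the first $t$ steps, the mean of $h$ is the label of the node reached. So, with $\lambda=\varepsilon/2$,
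\[
\EE\Bigl[\sum_{t\le L}\sigma_th(x_t)\Bigr]\ge\lambda\,\EE[L].
\]
The label $f_t\in\{0,1\}$ that a fixed expert gives to $x_t$ is determined before $\sigma_t$ is drawn. Since $\cosh\lambda\le e^{\lambda^2/2}$, we have $\EE\exp(\lambda\sum_{t\le L}\sigma_tf_t-\lambda^2L/2)\le1$.

Average this inequality over a random $I$ that contains each integer independently with probability $\eta=\lambda^2/8$. Given the walk and $h$, the expert agrees with $h$ with probability at least $\eta^d(1-\eta)^L\ge\eta^de^{-\lambda^2L/4}$. Hence
\[
\EE\exp\Bigl(\lambda\sum_{t\le L}\sigma_th(x_t)-\tfrac34\lambda^2L\Bigr)\le\eta^{-d}.
\]
Jensen's inequality gives $\frac14\lambda^2\,\EE[L]\le d\ln(1/\eta)$. With $\lambda=1/100$, this implies $\EE[L]\le2^{19}d$.
\end{proof}

\begin{lemma}\label{lem:ldimspread}
Some $g\in H$ has $\kappa(g,H)=\OO(d^5)$.
\end{lemma}

\begin{proof}
We give each hypothesis a center at every scale, and choose $g$ to be far from its centers. It will follow that every move from $g$ to another hypothesis points partly towards one of these centers.

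\emph{Choice of $g$.} Let $\mathcal C$ be the closure of the set of pairs $(m,s)$ such that some midpoint tree has root label $m$ and mean depth $s$. This set is compact and contains $(h,0)$ for all $h\in H$. Joining two trees under a new root shows that
\begin{equation}\label{eq:join}
(m,s),(m',s')\in\mathcal C,\quad\|m-m'\|_\infty>\varepsilon
\quad\Longrightarrow\quad
\Bigl(\frac{m+m'}2,\ \frac{s+s'}2+1\Bigr)\in\mathcal C.
\end{equation}
Let $s^*$ be the largest value of $s$ in $\mathcal C$. Put $\ell=20+\lceil\log_2d\rceil$, so that $2s^*\le2^\ell$ by Lemma~\ref{lem:tree}. Write $\|f\|=\sum_x\PP(x)|f(x)|$. For $j\in\mathbb Z$ and $h\in H$, define
\[
\psi_j(h)=\min_{(m,s)\in\mathcal C}\bigl(s^*-s+2^j\|h-m\|\bigr).
\]
Then $0\le\psi_j\le\min(s^*,2^j)$ and $|\psi_j(h)-\psi_j(h')|\le2^j\|h-h'\|$. Put $\zeta=(3/2)^{1/\ell}$, so that $1<\zeta<1.021$. Let $g$ maximize the convergent sum
\[
\Psi(h)=\sum_{j\in\mathbb Z}(\zeta/2)^j\,\psi_j(h).
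\]

\emph{Choice of $R$.} Let $(m_j,s_j)$ attain $\psi_j(g)$, and put $u_j(x)=|g(x)-m_j(x)|$. Using the same pair at scale $j-1$ gives $2^{j-1}\|u_j\|\le\psi_j(g)-\psi_{j-1}(g)$. So the function
\[
w(x)=\PP(x)\sum_j2^ju_j(x)
\]
has $w(X)\le2s^*\le2^\ell$. We will take $R=w/w(X)$.

\emph{Nearby hypotheses have similar centers.} Fix $h\ne g$. Put $\rho=\|h-g\|$ and $\bar u_j=\sum_x\PP_{h,g}(x)u_j(x)$. Let $j_0$ be the largest integer with $2^{j_0}\rho\le1$. Take $j\le j_0$, and let $(m',s')$ attain $\psi_j(h)$.

Suppose $\|m'-m_j\|_\infty>\varepsilon$. Use the joined pair from \eqref{eq:join} in both minima. The bounds $\|g-m'\|\le\|h-m'\|+\rho$ and $\|h-m_j\|\le\|g-m_j\|+\rho$ then give
\[
\psi_j(g)+\psi_j(h)\le\psi_j(g)+\psi_j(h)-2+2^j\rho,
\]
which is false. Thus $\|m'-m_j\|_\infty\le\varepsilon$. Since $|h(x)-m'(x)|=1-|g(x)-m'(x)|$ on $D(h,g)$, we conclude that
\begin{equation}\label{eq:drift}
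\psi_j(h)-\psi_j(g)\ge2^j\bigl(\|h-m'\|-\|g-m'\|\bigr)\ge2^j\rho\,(1-2\varepsilon-2\bar u_j)\qquad(j\le j_0).
\end{equation}

\emph{Using maximality.} Put $e_i=(\psi_{j_0+i}(h)-\psi_{j_0+i}(g))/(2^{j_0+i}\rho)$. Then $|e_i|\le\min(1,2^{\ell-i})$. Also $\sum_i\zeta^ie_i\le0$, because $\Psi(h)\le\Psi(g)$.

Suppose that $\bar u_{j_0+i}\le\varepsilon$ for all $i$ with $-4\ell<i\le0$. By \eqref{eq:drift}, $e_i\ge0.92$ for these $i$. Split the sum into the ranges $i\le-4\ell$, $-4\ell<i\le0$, $0<i\le\ell$ and $i>\ell$. Summing the geometric series gives
\[
\Bigl(1-\frac1\zeta\Bigr)\sum_i\zeta^ie_i\ \ge\ -\frac{16}{81}+0.92\cdot\frac{65}{81}-\frac12-\frac32\cdot\frac{\zeta-1}{2-\zeta}\ >\ 0.040-0.033\ >\ 0.
\]
This is a contradiction. So some $j$ has both $2^j\rho\ge2^{-4\ell}$ and $\bar u_j>\varepsilon$. For this $j$ we have $w\ge2^{-4\ell}\,\PP_{h,g}\,u_j$ pointwise. Since $\sqrt{u_j}\ge u_j$,
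\[
\sum_x\sqrt{w(x)\PP_{h,g}(x)}\ge2^{-2\ell}\,\bar u_j>2^{-2\ell}\varepsilon.
\]
This holds for every $h\ne g$. Normalizing $w$ gives $\kappa(g,H)\le2^{5\ell}/\varepsilon^2=\OO(d^5)$.
\end{proof}

\begin{theorem}\label{thm:ldim}
Let $H$ be binary with Littlestone dimension $d$, and let $\PP$ be any distribution. Some list learns every target from $\OO(d^6\log^2(2d))$ expected counter-examples. For constant $\delta$, with probability at least $1-\delta$, the list of Algorithm~\ref{alg:list} learns every target from $\OO(d\log n(\log\log n)^2)$ expected counter-examples.
\end{theorem}

\begin{proof}
For the first claim, build the list backwards, choosing $g_i\in H_i$ by Lemma~\ref{lem:ldimspread}. Apply Lemma~\ref{lem:ghost} to each $H_i$ with $K=\OO(d^5\log(2d))$. For the second, apply Lemma~\ref{lem:ghost} with $K=\OO(\log n\log\log n)$, as provided by the proof of Theorem~\ref{thm:main}, and use $d\le\log_2n$.
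\end{proof}

\subsection{Lower Bound on the Learning Time of Any List}\label{sec:lower}

The hard class has a cluster of nearly identical hypotheses at each vertex of a $b$-dimensional cube. Each cluster adjacent to the target contains a decoy that survives $k$ counter-examples in its own direction. In expectation, a constant fraction of these decoys precede the target, and refuting them takes $\Omega(bk)$ rounds.

The difficulty is that proposals from the target's own cluster reveal fine details of the target, which might refute all decoys at once. We prevent this by using two kinds of cluster. Each kind can imitate the details that the other reveals.

\begin{definition}\label{def:hard}
Let $k\ge2$ and $b\ge12$. Put $N=bk$, $r=10k+4\le N$ and $q=100N^2$. Write $[m]=\{1,\dots,m\}$ and $\mathcal S=[q^5]^k$. The distribution $\PP$ is uniform on the disjoint union $X$ of the following sets.
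\begin{itemize}
\item \emph{Blocks} $C_i=\{i\}\times[q^5]$, for $i\in[b]$. The second coordinate of a column is its \emph{position}.
\item \emph{Groups} $Y_1,\dots,Y_r$. The group $Y_j$ consists of $q$ \emph{segments} $Y_{j,a}$. Each segment consists of $q^2$ \emph{cells} $Y_{j,a,c}$ of $q$ columns each.
\item A set $Z$ made of disjoint \emph{tags} $Z_{\alpha,S}$ of $q^4$ columns each, for $\alpha\in[q]^r$ and $S\in\mathcal S$.
\end{itemize}
Since $|Z\times\mathcal S|=q^{r+10k+4}=q^{2r}$, we can fix a bijection $(z,S)\mapsto(c_1(z,S),\dots,c_r(z,S))$ from $Z\times\mathcal S$ to $[q^2]^r$.

For $v\in\{0,1\}^b$ and $S\in\mathcal S$, let $B(v,S)$ contain the block column $(i,p)$ when exactly one of the following holds: $v_i=1$, or $p$ is an entry of $S$. Call $v$ even or odd according to its number of ones. The hypotheses are the indicators of the sets
\begin{align*}
\mathsf{Even}(v,\alpha,S)&=B(v,S)\ \cup\ \bigcup_{j\le r}Y_{j,\alpha_j}\ \cup\ Z_{\alpha,S}&&(v\text{ even}),\\
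\mathsf{Odd}(v,\alpha,z,S)&=B(v,S)\ \cup\ \bigcup_{j\le r}Y_{j,\alpha_j,c_j(z,S)}\ \cup\ \{z\}&&(v\text{ odd}),
\end{align*}
where $\alpha\in[q]^r$, $z\in Z$ and $S\in\mathcal S$. We call $v$ the \emph{base}. The \emph{signature} of an even hypothesis is its tag. The signature of an odd hypothesis is the union of its $r$ cells. The target distribution $\mathbb Q$ draws $v$ uniformly, and then draws the other parameters uniformly and independently.
\end{definition}

Distinct parameters give distinct hypotheses, and distinct hypotheses with the same base have distinct signatures. Fix any list, and let $g\sim\mathbb Q$ have base $v$.

Lemma~\ref{lem:simple} replaces the teacher by a simpler one. Lemma~\ref{lem:survive} shows that the decoys survive, and Lemma~\ref{lem:precede} shows that they often precede the target.

\begin{definition}
Let $h\ne g$ have base $u$. If $u\ne v$, let $J(h,g)$ be the union of the blocks $C_i$ with $u_i\ne v_i$. If $u=v$, let $J(h,g)$ be the symmetric difference of the two signatures. The \emph{simplified teacher} answers $h$ with a uniform column of $J(h,g)$ and its label under $g$. The learner still proposes the first consistent hypothesis in each round.
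\end{definition}

\begin{lemma}\label{lem:simple}
The runs with the true and simplified teachers can be coupled so that their first $N$ rounds agree with probability at least $0.98$.
\end{lemma}

\begin{proof}
The uniform distributions on $D=D(h,g)$ and $J=J(h,g)$ have total variation distance at most $|D\triangle J|/|J|$. There are three cases.
\begin{itemize}
\item The bases differ. Then $|J|\ge q^5$. Each hypothesis differs from the union of the blocks selected by its base in at most $N+rq^3+q^4\le2q^4$ columns. So $|D\triangle J|\le4q^4$.
\item The bases are equal and even. Then $|J|=2q^4$ and $|D\triangle J|\le2(N+rq^3)$.
\item The bases are equal and odd. Then $|J|\ge2q$ and $|D\triangle J|\le2(N+1)$.
\end{itemize}
In each case the ratio is at most $2N/q$. Over $N$ rounds, the total is at most $2N^2/q=0.02$.
\end{proof}

We draw part of the simplified teacher's randomness in advance. For each $i\in[b]$, draw independent uniform positions $p_{i,1},\dots,p_{i,N}$. The $l$-th column returned from $C_i$ will be $(i,p_{i,l})$. If $g$ is even, also draw a uniform column $z^*$ of its tag, to be used when the teacher returns a column of that tag. This happens at most once, since afterwards no other hypothesis with base $v$ is consistent.

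\begin{definition}
Let $S_i=(p_{i,1},\dots,p_{i,k})$, and let $v^i$ be $v$ with bit $i$ flipped. Let $\alpha'\in[q]^r$ be uniform and independent of everything else. The $i$-th \emph{decoy} is
\[
f_i=\begin{cases}
\mathsf{Odd}(v^i,\alpha',z^*,S_i)&\text{if }g=\mathsf{Even}(v,\alpha,S),\\
\mathsf{Even}(v^i,\alpha,S_i)&\text{if }g=\mathsf{Odd}(v,\alpha,z,S).
\end{cases}
\]
\end{definition}

\begin{lemma}\label{lem:survive}
With probability at least $0.98$, the following holds for all $i$ during the first $N$ rounds with the simplified teacher. As long as at most $k$ columns of $C_i$ have been returned, $f_i$ is consistent.
\end{lemma}

\begin{proof}
We exclude two events. The first is a coincidence among the positions $p_{i,l}$ and the entries of the target's tuple $S$. These are $bN+k\le N^2$ independent uniform elements of $[q^5]$. So this event has probability at most $N^4/q^5<0.01$.

The second is that $g$ is odd and a column of some segment $Y_{j,\alpha_j}$ is returned with label $0$. Fix $j$, and say that $Y_j$ is \emph{revealed} when a column of the target's cell in $Y_j$ is returned. From then on, all consistent hypotheses with base $v$ share that cell, so no further column of $Y_j$ is returned. The event can therefore occur in $Y_j$ only if the learner makes a \emph{lucky} proposal before $Y_j$ is revealed. A proposal is lucky if it has base $v$ and its cell in $Y_j$ lies in $Y_{j,\alpha_j}$.

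Condition on all parameters of $g$ except $\alpha_j$. Consider an auxiliary run in which the target's cell in $Y_j$ is replaced by $q$ new columns that belong to no hypothesis. Stop this run when a new column is returned, when the list is exhausted, or after $N$ rounds. The auxiliary run is independent of $\alpha_j$, so it contains a lucky proposal with probability at most $N/q$. It can be coupled to agree with the actual simplified run until a lucky proposal is made or $Y_j$ is revealed. Summing over $j$, the second event has probability at most $rN/q\le0.01$.

Assume that neither event occurs, and that at most $k$ columns of $C_i$ have been returned. We check each kind of returned column.
\begin{itemize}
\item A block column $(i',p)$ has label $v_{i'}$, because $p$ is not an entry of $S$. If $i'=i$, then $p$ is an entry of $S_i$, which cancels the flipped bit of $v^i$. If $i'\ne i$, then $p$ is not an entry of $S_i$. In both cases $f_i$ has value $v_{i'}$.
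\item If $g$ is even, all other returned columns lie in $Z$. Among them, $z^*$ has label $1$ and the rest have label $0$. This agrees with $f_i\cap Z=\{z^*\}$.
\item If $g$ is odd, all other returned columns lie in the groups. Those with label $1$ lie in $\bigcup_jY_{j,\alpha_j}$, and those with label $0$ lie outside it. This agrees with $f_i$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:precede}
For every $i$, $\Pr[f_i\prec g]\ge0.245$.
\end{lemma}

\begin{proof}
Draw an even $v$ and parameters $\alpha,\alpha',S,S',S''$ uniformly and independently. Draw $z$ uniformly from $Z_{\alpha,S}$. Put
\[
g^{(0)}=\mathsf{Even}(v,\alpha,S),\qquad g^{(1)}=\mathsf{Odd}(v^i,\alpha',z,S'),\qquad g^{(2)}=\mathsf{Even}(v,\alpha',S'').
\]
The pair $(g^{(0)},g^{(1)})$ is distributed as $(g,f_i)$ given that $g$ is even. The column $z$ is uniform on $Z$ and independent of $(v,\alpha',S',S'')$. So $(g^{(1)},g^{(2)})$ is distributed as $(g,f_i)$ given that $g$ is odd.

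Given $v$, the hypotheses $g^{(0)}$ and $g^{(2)}$ are independent and uniform on the same set of size $q^{r+5k}$. Hence $\Pr[g^{(2)}\prec g^{(0)}]\ge0.49$. That event implies $g^{(1)}\prec g^{(0)}$ or $g^{(2)}\prec g^{(1)}$. The two conditional probabilities of $f_i\prec g$ therefore sum to at least $0.49$. Each parity has probability $1/2$, which gives the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
For the class in Definition~\ref{def:hard}, every list has expected learning time at least $bk/5$ when the target is drawn from $\mathbb Q$. Consequently, for all large $n$ and $d$, there are binary classes
\begin{enumerate}
\item[(a)] of size at most $n$, on which every list needs $\Omega(\log^2n/\log\log n)$ expected counter-examples;
\item[(b)] of Littlestone dimension at most $d$, on which every list needs $\Omega(d^2)$ expected counter-examples.
\end{enumerate}
The same bounds hold for lists drawn at random, independently of the target.
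\end{theorem}

\begin{proof}
Suppose that the conclusions of Lemmas~\ref{lem:simple} and~\ref{lem:survive} both hold. We claim that
\[
\tau\ge k\,|\{i:f_i\prec g\}|.
\]
The right side is at most $N$, so this is clear if $\tau\ge N$. Otherwise, every decoy that precedes $g$ became inconsistent within the first $N$ rounds. For $f_i$, this required more than $k$ columns of $C_i$. The blocks are disjoint, so the claim follows. By Lemma~\ref{lem:precede},
\[
\EE[\tau]\ge0.245N-0.04N\ge N/5.
\]
Since $\mathbb Q$ does not depend on the list, averaging gives the same bound for random lists.

For (a), note that $|H|\le2^bq^{3r}$. With $b=\lceil12k\log_2k\rceil$, we get $\log|H|=\OO(k\log k)$ and $N\ge k^2\log_2k$. Take $k$ to be a small constant times $\log n/\log\log n$.

For (b), take $b=6k$. An online predictor that knows the base starts from the union of the blocks selected by the base. Each mistake reveals a new entry of $S$, or the target's part of one group, or its part of $Z$. So it makes at most $k+r+1$ mistakes. The Weighted Majority algorithm combines $m$ predictors, the best of which makes $M$ mistakes, into one that makes $\OO(M+\log m)$ mistakes \citep{LW94}. Applied to the $2^b$ bases, it shows that the Littlestone dimension is $\OO(k)$, while $N=6k^2$.
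\end{proof}

\section{Examples}\label{sec:examples}

Two small examples show why the upper bound needs its particular ingredients.

\paragraph{Sorting by one score fails.}
Let $X=[m]$ with $m\ge3$, and let $\PP$ be uniform. Let $H$ consist of $\emptyset$, $X$, the singletons and their complements, so that $n=2m+2$. When the target is $\emptyset$, each counter-example refutes only one singleton. The learning time is thus at least the number of singletons that precede $\emptyset$. The same holds for the target $X$ and the complements of singletons.

A uniformly shuffled list therefore needs at least $m/2$ counter-examples on average for the target $\emptyset$. Bhatia's majority hypothesis for this class is $\emptyset$, since ties go to the smaller value. Sorting by agreement with it puts $X$ last, at a cost of $m$ counter-examples.

More generally, suppose the list is sorted by an additive score $\sum_xs(x,h(x))$ with no ties. For each $x$, either $\{x\}\prec\emptyset$ or $X\setminus\{x\}\prec X$. One of the two targets then needs at least $m/2$ counter-examples. In particular, Algorithm~\ref{alg:list} would fail if it reused a single $G$.

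\paragraph{Symmetry is not enough.}
Let $p$ be prime. Index the hypotheses by the $n=p^2$ points of the plane $\mathbb F_p^2$. Let the columns be all subsets $x$ of the plane, with $h(x)=1$ exactly when $h\in x$. For $h=(a,a')$, let $L_h$ be the line of slope $a$ through $h$. Distinct points get distinct lines, and two distinct lines share at most one point.

For each unordered pair $\{f,h\}$, with $f$ lexicographically first, let the teacher return the column $(L_f\setminus L_h)\cup\{f\}$. This column contains $f$ and not $h$, so it is a valid counter-example, and the teacher is symmetric. If the target is $f$, the only member of $L_f$ that it can refute lies in $L_f\cap L_h$. If the target is $h$, the only member of $L_h$ that it can refute is $f$.

Now let the target $g$ be the last entry of any list. The other $p-1$ members of $L_g$ must be refuted one at a time. The learning time is at least $\sqrt n-1$, although an unrestricted learner needs only $\OO(\log n)$ rounds against any symmetric teacher \citep{BLMMN26}.

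\section{Discussion}

The earlier logarithmic bounds hold because the teacher treats hypothesis and target alike. The second example shows that a fixed list needs more. It needs the counter-example distributions of different pairs to be related, as they are when all come from one distribution $\PP$. In Lemma~\ref{lem:gauss}, this is what makes the events $A$ for different targets disjoint outcomes of a single contest.

Theorem~\ref{thm:lower} also explains a feature of Bhatia's Randomized algorithm. That algorithm deletes the refuted hypotheses and then reweights the survivors by the likelihood of the counter-example. One might hope to skip the second step and sample from fixed positive weights, restricted to the consistent hypotheses. Such a learner is a list learner whose list is drawn by weighted sampling without replacement. Hence no choice of fixed weights achieves $\OO(\log n)$ in general, even when both $\PP$ and the target distribution are known.

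Finally, the exponent $2$ in Theorem~\ref{thm:main}(a) is also optimal. A smaller exponent for the easiest concept of every class would, by repeated removal, give lists that contradict Theorem~\ref{thm:lower}.

\section{Conclusion and Future Work}

A learner that ranks its hypotheses once can learn any finite class from $(\log n)^{2+o(1)}$ random counter-examples, and the exponent cannot be improved. For binary classes, a polynomial in the Littlestone dimension suffices.

Two gaps remain. Our bounds in terms of $n$ differ by a factor of $(\log\log n)^2$. In terms of $d$, we have only placed the exponent between $2$ and $6$, and we have not given an efficient construction of the list that attains exponent $6$. It would also be useful to know which exponentially large classes have good lists with short descriptions, since Algorithm~\ref{alg:list} writes its list out in full.

\begin{thebibliography}{99}

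\bibitem[Alon et~al.(2021)]{ABDMNY21}
N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev. Adversarial laws of large numbers and optimal regret in online classification. In \emph{STOC}, 2021.

\bibitem[Angluin(1988)]{Ang88}
D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2(4):319--342, 1988.

\bibitem[Angluin and Dohrn(2017)]{AD17}
D.~Angluin and T.~Dohrn. The power of random counterexamples. In \emph{ALT}, PMLR 76:452--465, 2017.

\bibitem[Ben-David et~al.(2009)]{BPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[Bhatia(2021)]{Bha21}
J.~Bhatia. Simple and fast algorithms for interactive machine learning with random counter-examples. \emph{Journal of Machine Learning Research}, 22, 2021. arXiv:1810.00506.

\bibitem[Braverman et~al.(2026)]{BLMMN26}
M.~Braverman, R.~Livni, Y.~Mansour, S.~Moran, and K.~Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.

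\bibitem[Chase et~al.(2023)]{CFR23}
H.~Chase, J.~Freitag, and L.~Reyzin. Applications of Littlestone dimension to query learning and to compression. arXiv:2310.04812, 2023.

\bibitem[Doliwa et~al.(2014)]{DFSZ14}
T.~Doliwa, G.~Fan, H.~U. Simon, and S.~Zilles. Recursive teaching dimension, VC-dimension and sample compression. \emph{Journal of Machine Learning Research}, 15, 2014.

\bibitem[Gao et~al.(2017)]{GRSZ17}
Z.~Gao, C.~Ries, H.~U. Simon, and S.~Zilles. Preference-based teaching. \emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1702.02047.

\bibitem[Gold(1967)]{Gol67}
E.~M. Gold. Language identification in the limit. \emph{Information and Control}, 10(5):447--474, 1967.

\bibitem[Gupta et~al.(2021)]{GKL21}
A.~Gupta, G.~Kehne, and R.~Levin. Random order set cover is as easy as offline. arXiv:2111.06842, 2021.

\bibitem[Kumar et~al.(2021)]{KCS21}
A.~Kumar, Y.~Chen, and A.~Singla. Teaching via best-case counterexamples in the learning-with-equivalence-queries paradigm. In \emph{NeurIPS}, 2021.

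\bibitem[Littlestone(1988)]{Lit88}
N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2(4):285--318, 1988.

\bibitem[Littlestone and Warmuth(1994)]{LW94}
N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108(2):212--261, 1994.

\bibitem[Pisier(1975)]{Pis75}
G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel Journal of Mathematics}, 20:326--350, 1975.

\bibitem[Rakhlin et~al.(2015)]{RST15}
A.~Rakhlin, K.~Sridharan, and A.~Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 161:111--153, 2015.

\bibitem[Srebro et~al.(2011)]{SST11}
N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. In \emph{NIPS}, 2011.

\bibitem[Talagrand(1996)]{Tal96}
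M.~Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica}, 16(2):243--258, 1996.

\bibitem[Zilles et~al.(2011)]{ZLHZ11}
S.~Zilles, S.~Lange, R.~Holte, and M.~Zinkevich. Models of cooperative teaching and learning. \emph{Journal of Machine Learning Research}, 12:349--384, 2011.

\end{thebibliography}

\end{document}
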